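# Trading Tissue Probabilities for Geometric Variability: the Size of a Hard Atlas that Imitates a Probabilistic One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic atlas has two sources of randomness: a deformation, and a tissue label drawn in each voxel. We ask whether the second one is needed. A template with deterministic labels, called hard, can use sub-voxel displacements as its source of randomness if it has enough control points. We determine how many it needs to imitate the law of the images, for nearest neighbor templates and Gaussian deformations. We assume tissue probabilities bounded away from zero and polynomial bounds on the design, the covariance and the sample size. The answer is sharp up to a factor polynomial in the number $N$ of voxels and an arbitrarily small error in the exponent. It compares, on every set of voxels, a mutual information with a volume spanned by the deformation kernel. We evaluate it on regular grids, with $k_g$ geometric control points and a Gaussian kernel whose width is proportional to their spacing. If $N/k_g=O(\log N)$, polynomially many template control points suffice. Otherwise, the logarithm of their number is governed by the mean blur of the warped template when $N\gg k_g^{5/3}$. For a fixed template under small deformations, it is governed by the largest blur when $k_g\log N\ll N\ll k_g^{5/3}$.

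**Keywords:** probabilistic atlas, geometric variability, atlas sharpness, deformable template, soft covering

## 1. Introduction

Tissue probability maps are a standard prior for brain segmentation [2]. Xu, Thirion and Allassonnière [1] estimate them together with the covariance of the deformations, extending the framework of [3]. In their model, subjects differ because the template is deformed, and also because each voxel draws its label from the deformed maps. The maps may be blurred, and the blur is interpreted as uncertainty about the tissue.

The template of [1] has two further features. It is constant on the nearest neighbor cells of its control points, and these points need not be tied to the voxels. A very small displacement can therefore move a voxel to another cell and change its label. The deformation coefficients are continuous random variables, so a template with small cells and deterministic labels might generate the same images as a blurred one. This raises the question studied here: *how many control points does a hard template need to imitate a probabilistic atlas?*

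We first review the closest works. In [4], it was shown empirically that more flexible warps lead to sharper atlases. In [5], the blur and the flexibility were selected by Bayesian model comparison. However, neither work determines when one can replace the other. In [6], randomized decision rules were replaced by deterministic ones when the observation has no atom. This does not cover a single rule applied at many dependent points, and it does not bound the complexity of the rule.

Imitating a product law with a limited amount of randomness is the subject of soft covering and channel resolvability [7, 8, 9, 10]. Conditions indexed by subsets appear when there are several senders [11], or when several processors each see some of a family of independent sources [12]. However, the codewords of an atlas cannot be drawn independently. All deformations read the same template, and each voxel sees only three linear forms of the deformation. Finally, the sharp count of linear regions in [13] implies that a hard template with $k_p$ control points produces at most $\sum_{i\le 3k_g}\binom Ni(k_p-1)^i$ segmentations with positive probability. This suggests a necessary condition, but it gives no construction. We shall see that it does not always give the right threshold.

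In this paper, we prove matching upper and lower bounds, under the assumptions of Section 2.2. They hold at finite $N$, for a general kernel, and for any $k_g\le N$. To our knowledge, the question has not been considered before. We borrow the truncated second moment and the counting converse of resolvability theory [8, 9, 10], and the maximal volume principle of [14]. The new ingredients are the construction of the template and the reduction of all overlaps between deformations to a small family of voxel sets.

Section 2 describes the model. Section 3 states the main theorem and Section 4 evaluates it on regular grids. The proofs of both theorems are in the appendices.

## 2. The Observation Model

### 2.1. Statistical model

Images are observed on a set $\Lambda$ of $N$ voxels, located at $x_j\in D=[0,1]^3$. Given a kernel $K_g$ and $k_g$ geometric control points, let $r_j\in\mathbb R^{k_g}$ be the vector of kernel values between $x_j$ and these points. A deformation $\beta=(\beta^1,\beta^2,\beta^3)\in(\mathbb R^{k_g})^3$ sends voxel $j$ to the point $X_j$ with coordinates
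$$X_j^a=x_j^a-r_j\cdot\beta^a,\qquad a=1,2,3.$$

A template consists of $k_p$ control points $p_l\in\mathbb R^3$, each carrying a probability vector $\alpha^l$ on $K\ge2$ classes. We set $P(u)=\alpha^l$ on the *cell* of points $u$ whose nearest control point is $p_l$, breaking ties by index. Let $f_k$ be the density of $\mathcal N(\mu_k,\sigma_k^2)$. The model of [1] is
$$\beta\sim\mathcal N(0,\Gamma),\qquad c_j\mid\beta\sim P(X_j),\qquad y_j\mid c_j\sim f_{c_j},\tag{2.1}$$
with voxels independent given $\beta$. We write $q$ for the law of the image $y$, and $q^n$ for the law of $n$ independent images.

An atlas is *hard* if every $\alpha^l$ is a Dirac mass. Atlases that we compare always share the voxels, the vectors $r_j$ and the number $K$.

### 2.2. Assumptions

The pairs $(\mu_k,\sigma_k)$ of the atlas to be imitated are fixed and distinct. We fix an integer $A$ and assume:

- **(H1)** Distinct voxels are at least $N^{-A}$ apart, $k_g\le N$, and $N^{-A}\le|r_j|\le1$ for all $j$.
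- **(H2)** The eigenvalues of $\Gamma$ lie in $[N^{-A},N^A]$.
- **(H3)** We have $k_p\le N^A$ and $\alpha_k^l\ge1/A$ for all $k,l$.

The bound $|r_j|\le 1$ is a normalization of the kernel. The matrix $\Gamma$ may be full.

### 2.3. Blur and capacity

For a probability vector $p$, let $\bar f_p=\sum_kp_kf_k$ and
$$J(p)=\sum_kp_k\int f_k\log(f_k/\bar f_p).$$
This is the mutual information between a label drawn from $p$ and its gray level. We call it the *blur* of $p$. It vanishes exactly on Dirac masses and is at most $\log K$. Under (H3), $J(\alpha^l)\ge J_{\min}$ for a constant $J_{\min}>0$ depending only on $A$ and the $f_k$. For $S\subset\Lambda$, put
$$J_\beta(S)=\sum_{j\in S}J(P(X_j)).$$

For $T\subset\Lambda$, let $\operatorname{vol}(T)=\det\big((r_t\cdot r_{t'})_{t,t'\in T}\big)^{1/2}$, with $\operatorname{vol}(\emptyset)=1$. For $M\ge1$, define
$$V_M(T)=M^{|T|}\operatorname{vol}(T),\qquad \kappa_M(S)=3\max_{T\subset S}\log V_M(T).$$
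The *capacity* $\kappa_M(S)$ measures the randomness that the voxels of $S$ can read from the deformation at precision $1/M$.

**Definition 1.** The *critical size* of the atlas at the deformation $\beta$ is
$$M^*(\beta)=\min\{M\ge1:\ J_\beta(S)\le\kappa_M(S)\text{ for all }S\subset\Lambda\}.$$

The minimum exists, since $\kappa_M(S)$ is continuous and nondecreasing in $M$ and tends to infinity for $S\neq\emptyset$.

## 3. Imitation by a Hard Atlas

The following theorem shows that the best approximation error by hard atlases is the tail function of the critical size. We write TV for the total variation distance.

**Theorem 1 (Size of a hard imitation).** *Let $\varepsilon\in(0,1)$. There is a constant $C$, depending only on $\varepsilon$, $A$ and $(\mu_k,\sigma_k)_k$, with the following property. Assume (H1)–(H3), $N\ge C$, $n\le N^A$ and $M\ge1$, and put*
$$\pi_n(M)=1-\mathbb P\big(M^*(\beta)\le M\big)^n .$$

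*(a) There is a hard atlas $q'$ with the same $\Gamma$, the same $(\mu_k,\sigma_k)_k$ and at most $N^CM^{1+\varepsilon}$ template control points, such that*
$$\mathrm{TV}(q^n,q'^n)\le\pi_n(M)+N^{-A}.$$

*(b) Let $q'$ be any hard atlas with at most $N^{-C}M^{1-\varepsilon}$ template control points, any gray level parameters, and any covariance satisfying (H2). Then*
$$\mathrm{TV}(q^n,q'^n)\ge\pi_n(M)-N^{-A}.$$

The proof is given in Appendix A.

**Remark 1.** In case (a), the two error probabilities of any test between $q$ and $q'$ sum to at least $1-\pi_n(M)-N^{-A}$. The blur is removed without enlarging the geometric variability.

**Remark 2.** The cells used in (a) are thin slabs. A cubic grid with $M$ cells reads three coordinates at precision $M^{-1/3}$, whereas slabs read one coordinate at precision $1/M$. Neighboring voxels have nearly the same displacement, so it is more efficient to let different voxels read different coordinates. This explains the factor 3 in $\kappa_M$.

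## 4. Application to Regular Grids

We now divide $D$ into $k_g=g^3$ equal cubes and place the geometric control points at their centers. Each cube is divided into $v=m^3$ voxels, so that $N=vk_g$. The kernel is
$$K_g(x,x')=c_s\exp\big(-g^2|x-x'|^2/(2s^2)\big),$$
where the relative width $s$ is fixed and the constant $c_s$ ensures $|r_j|\le1$. Assumption (H1) then holds for large $N$. A fixed deformation model observed on finer and finer grids corresponds to $g$ fixed and $m\to\infty$.

Let $J_{\max}=\max_lJ(\alpha^l)$, and let $\bar J(\beta)=J_\beta(\Lambda)/N$ be the mean blur of the warped template.

**Theorem 2 (Critical size on regular grids).** *Assume (H3), with $A$ and $s$ fixed. The following estimates hold uniformly in $\beta$.*

*(i) For all $g$ and $m$, $\ \log M^*(\beta)\le vJ_{\max}/3+O(1)$.*

*(ii) If $v/k_g^{2/3}\to\infty$, then $\ \log M^*(\beta)=(1+o(1))\,v\bar J(\beta)/3$.*

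*(iii) If $v\to\infty$ and $v/k_g^{2/3}\to0$, then for the set $S$ of voxels in any fixed axis-parallel cube of $D$,*
$$\log M^*(\beta)\ge(1-o(1))\,\frac v3\,\frac{J_\beta(S)}{|S|}.$$

The proof is given in Appendix B. Let $\Delta_n(k)$ be the infimum of $\mathrm{TV}(q^n,q'^n)$ over hard atlases that satisfy (H2) and have at most $k$ template control points.

**Corollary 1.** *Let $N\to\infty$ along regular grids, with (H2), (H3) and $n\le N^A$. Let $\rho>0$.*

1. *If $v=O(\log N)$, then $\Delta_n(N^{C'})\le N^{-A}$ for some constant $C'$ and all large $N$.*
2. *Suppose that $v/k_g^{2/3}\to\infty$, that $n$ is fixed, and that $\bar J(\beta)$ converges in law to $J_\infty$, with $\mathbb P(J_\infty=3\rho)=0$. Then*
$$\Delta_n(e^{\rho v})\to1-\mathbb P(J_\infty\le3\rho)^n .$$
3. *Suppose that $v/\log N\to\infty$, $v/k_g^{2/3}\to0$ and $\|\Gamma\|\log N\to0$. Suppose also that the template is fixed and that a cell attaining $J_{\max}$ meets the interior of $D$. Then $\Delta_n(e^{\rho v})\to0$ if $3\rho>J_{\max}$, and $\Delta_n(e^{\rho v})\to1$ if $3\rho<J_{\max}$.*

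**Proof.** Point 1 follows from Theorems 1(a) and 2(i). In points 2 and 3 we have $\log N=o(v)$; in point 2 this is because $N\le v^{5/2}$ eventually. Hence, for any small $h>0$, Theorem 1 with $\varepsilon$ small enough gives
$$\pi_n(e^{(\rho+h)v})-o(1)\le\Delta_n(e^{\rho v})\le\pi_n(e^{(\rho-h)v})+o(1).$$
Point 2 now follows from Theorem 2(ii), and the first half of point 3 from Theorem 2(i).

For the second half, take a closed cube of $D$ inside the interior of a cell attaining $J_{\max}$. Each displacement coordinate has variance at most $\|\Gamma\|$, so $\max_j|X_j-x_j|\to0$ in probability. With probability tending to one, all voxels of the cube therefore stay in that cell. We conclude by Theorem 2(iii). ∎

**Remark 3.** The two regimes are separated by $N\asymp k_g^{5/3}$. The reason is that a geometric control point remains visible at precision $e^{-\rho v}$ over a distance of order $\sqrt v$ spacings. If this exceeds the size of the image, sharp regions can lend their randomness to blurred ones. Otherwise each region must supply its own, and counting segmentations of the whole image underestimates the cost.

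## 5. Conclusion and discussion

Under our assumptions, the tissue probabilities of [1] can be replaced by geometric variability, at a cost described by Definition 1. With one geometric control point per $v$ voxels, a blur $J$ costs about $e^{vJ/3}$ template control points, up to the factors in Theorem 1. For dense deformation models, with $v=O(\log N)$, polynomially many subjects cannot distinguish a blurred atlas from a suitable hard atlas of polynomial size. For coarser models with $v\gg\log N$, in the regimes of Corollary 1, every hard atlas of polynomial size satisfying (H2) can be rejected from one image.

As an indication of scale, $v=27$ in the synthetic experiment of [1] and $v=4096$ in the experiment on brain images. The corresponding exponentials are $e^{9J}$ and about $e^{1365J}$. These are not numerical guarantees, since we have not optimized the factor $N^C$.

Our results have several limits. The construction uses anisotropic cells, with some control points outside $D$. The test in Theorem 1(b) depends on the hard atlas and is not computationally efficient. We have not evaluated the critical size in the window $N\asymp k_g^{5/3}$, although Theorem 1 applies there. We also leave open whether exact equality of the laws can always be reached with the same $\Gamma$.

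## A. Proof of Theorem 1

Put $\omega=N^{-2A-1}$ and $L=N^{2A+2}$. All constants depend only on $\varepsilon$, $A$ and $(\mu_k,\sigma_k)_k$, and $N$ is large. By Hadamard's inequality, $\operatorname{vol}(T)\le1$. Hence
$$V_M(T)^\theta\le V_{M^\theta}(T)\qquad\text{for }\theta\ge1.\tag{A.1}$$

### A.1. Preliminary lemmas

Let $M\ge N^A$. We call a nonempty set $T$ *$M$-basic* if $V_M(T')\le V_M(T)$ for all $T'\subset T$. Then $V_M(T)\ge1$, so the vectors $(r_t)_{t\in T}$ are independent. The *closure* $\langle T\rangle$ is the set of voxels $j$ such that
$$r_j=\sum_{t\in T}\lambda_tr_t+w,\qquad|\lambda_t|\le1,\quad w\perp\operatorname{span}(r_t)_{t\in T},\quad|w|\le1/M.$$

**Lemma 1.** *(i) Every nonempty $S$ contains an $M$-basic set $T$ with $S\subset\langle T\rangle$.*

*Let now $T$ be $M$-basic, with $|T|=d$.*

*(ii) We have $\kappa_M(\langle T\rangle)\le3\log\big(N^{3d}V_M(T)\big)$.*

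*(iii) As $b$ ranges over the ball $|b|\le L$, the vector $(\lfloor Mr_t\cdot b\rfloor)_{t\in T}$ takes at most $(8L)^dV_M(T)$ values.*

**Proof.** (i) Let $T$ maximize $V_M$ among the subsets of $S$. It can be chosen nonempty, because $V_M(\{j\})\ge1$. For $j\in S\setminus T$, decompose $r_j$ orthogonally as above. Adding $j$ to $T$ multiplies $V_M$ by $M|w|$. Exchanging $t$ for $j$ multiplies it by at least $|\lambda_t|$. Both numbers are therefore at most 1.

(ii) For $T'\subset\langle T\rangle$, $V_M(T')$ is the norm of $\bigwedge_{j\in T'}Mr_j$. Split each factor into its component in the span and a residual of norm at most 1, and expand. A term vanishes if it has more than $d$ factors in the span, which leaves at most $(N+1)^d$ terms. Expanding these factors on the vectors $Mr_t$ bounds each term by $d^dV_M(T)$, since $T$ is basic. Finally, $d(N+1)\le N^3$.

(iii) Let $W$ be the $d\times d$ matrix whose rows are the vectors $Mr_t$, written in an orthonormal basis of their span. The unit cubes based at the integer vectors to be counted have disjoint interiors and lie in the zonotope $W[-L,L]^d+[-1,1]^d$. Its volume is $2^d$ times the sum of the absolute determinants of the $d$-subsets of its $2d$ generators. Each of these at most $4^d$ determinants is bounded by $L^d$ times a minor of $W$. A minor with row set $T'$ is at most $V_M(T')\le V_M(T)$ in absolute value. ∎

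**Lemma 2.** *Under (H1) and (H2), the following hold for $\zeta,\eta>0$.*

*(i) $\mathbb P(|\beta|>L)\le\omega$.*

*(ii) For a template with $k$ cells, the ball of radius $\zeta$ around $X_j$ lies in the interior of one cell, except with probability at most $5k\zeta N^{2A}$.*

*(iii) $\mathbb P(\operatorname{dist}(X_j^a,\eta\mathbb Z)\le\zeta)\le2\zeta(\eta^{-1}+N^{2A})$.*

*(iv) If $i\ne j$ and $\zeta<N^{-A}/2$, then $\mathbb P(|\beta|\le L,\ |X_i-X_j|\le\zeta)\le2\zeta LN^{2A}$.*

**Proof.** Point (i) is Markov's inequality, with $\operatorname{tr}\Gamma\le3N^{A+1}$.

The covariance of $X_j$ has eigenvalues at least $N^{-3A}$. Each coordinate thus has a unimodal density bounded by $N^{2A}/\sqrt{2\pi}$, also conditionally on the other two. This gives (iii).

For (ii), let $U$ be the interior of a cell, which is convex. If $u\in U$ and the ball around $u$ is not contained in $U$, then one of the six points $u\pm\sqrt3\zeta e_a$ lies outside $U$. Each of these six events meets every line parallel to $e_a$ in an interval of length at most $\sqrt3\zeta$. We sum over the cells and use $6\sqrt3/\sqrt{2\pi}<5$.

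For (iv), the event is empty if $|r_i-r_j|\le N^{-A}/(2L)$. Otherwise, $X_i^1-X_j^1$ has standard deviation at least $N^{-2A}/(2L)$. ∎

Put $\gamma=\varepsilon J_{\min}/3$ and $\tau_T=\gamma|\langle T\rangle|+C_0|T|\log N$.

**Lemma 3.** *For each $B>0$ there is $C_0$ with the following property. Let $(W_j)_{j\in\Lambda}$ be independent, with $\mathbb E e^{|W_j|/B}\le2$, and let $M\ge N^A$. With probability at least $1-\omega$, all $M$-basic sets $T$ satisfy*
$$\Big|\sum_{j\in\langle T\rangle}(W_j-\mathbb EW_j)\Big|\le\tau_T .$$

**Proof.** For a small $\lambda>0$ depending on $B$ and $\gamma$, we have $\mathbb Ee^{\pm\lambda(W_j-\mathbb EW_j)}\le e^{\lambda\gamma}$. By Chernoff's bound, a set of size $d$ fails with probability at most $2N^{-\lambda C_0d}$. There are at most $N^d$ such sets. ∎

In each application below, $|W_j|$ is bounded by a constant times $1+y_j^2$, and $y_j$ follows a mixture of normal laws with bounded parameters. One value of $B$, and hence one value of $C_0$, serves for all of them.

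### A.2. Proof of assertion (a)

Let $M_1=\lceil N^AM^{1+\varepsilon}\rceil$. Basic sets and closures in this subsection are taken at level $M_1$. Put
$$\eta_1=N^{-C_1},\qquad\eta_2=N^{-C_2},\qquad\eta_3=N^{-C_3},\qquad\delta=N^{-C_4}/M_1,$$
where the integers $C_1<C_2<C_3<C_4$ are chosen large enough, in this order.

**Step 1: A random hard template.** Tile $[-2L,2L]^3$ by cubes of side $\eta_1$, called blocks. Give each block an independent uniform direction $a\in\{1,2,3\}$. Cut the block into boxes of side $\delta$ along $e_a$ and of side $\eta_2$ along the other two axes. The control points are the centers of the boxes. Their number is
$$(4L)^3/(\eta_2^2\delta)\le N^CM^{1+\varepsilon}.$$
Each receives an independent label, drawn from the value of $P$ at the center of its block.

If a point lies in the interior of a box, at distance more than $\eta_2$ from the boundary of its block, then its nearest control point is the center of that box.

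**Step 2: Localization.** Call $\beta$ *regular* if:

- $|\beta|\le L$, and $|X_i-X_j|>2\eta_1$ for all $i\ne j$;
- the ball of radius $2\eta_1$ around each $X_j$ lies in the interior of one cell of $P$;
- each $X_j^a$ is at distance more than $2\eta_2$ from $\eta_1\mathbb Z$, and more than $N\eta_3$ from $\eta_2\mathbb Z$.

By Lemma 2, $\beta$ is regular except with probability $O(\omega)$. Tile $\mathbb R^{3k_g}$ by cubes of side $\eta_3$. Call such a cube $Q$ *good* if it contains a regular $\beta$ with $M^*(\beta)\le M$. The other cubes have total probability at most $\pi_1(M)+O(\omega)$.

Fix a good cube $Q$. As $\beta$ ranges over $Q$, each $X_j^a$ moves by at most $N\eta_3$. So $X_j$ stays in one cube of the grid of mesh $\eta_2$, at distance more than $\eta_2$ from the boundary of its block. These blocks are distinct for distinct voxels, and each lies in one cell of $P$.

In particular, $P_j=P(X_j)$ is constant on $Q$, and we write $J(S)$ for $J_\beta(S)$. Given $\beta\in Q$, the original atlas generates the density $\prod_j\bar f_j(y_j)$, where $\bar f_j=\bar f_{P_j}$.

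The Gaussian log-density varies on $Q$ by at most $N^A(L+1)\sqrt{3N}\eta_3\le\omega$. At a cost $O(\omega)$ in total variation, we may thus take $\beta$ uniform on $Q$.

Under the hard atlas, the label $c_j(\beta)$ is the entry number $\lfloor X_j^{a_j}/\delta\rfloor$ of a table attached to voxel $j$. The directions $a_j$ are independent and uniform. Given the directions, all table entries are independent, and those of table $j$ have law $P_j$.

**Step 3: Truncation.** Put $\iota_j=\log(f_{c_j}(y_j)/\bar f_j(y_j))$. For a basic set $T$, put
$$\langle T\rangle_a=\{j\in\langle T\rangle:a_j=a\},\qquad b_T=J(\langle T\rangle)/3+\tau_T .$$
Call $(c,y)$ *typical* if $\sum_{j\in\langle T\rangle_a}\iota_j\le b_T$ for all $a$ and all basic $T$.

Suppose that the $a_j$ are uniform, $c_j\sim P_j$ and $y_j\sim f_{c_j}$. The variables $\mathbb 1_{a_j=a}\iota_j$ are then independent over $j$, with means $J(P_j)/3$. By Lemma 3, $(c,y)$ is typical except with probability $3\omega$.

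Since $Q$ is good, (A.1) gives
$$(1+\varepsilon)J(\langle T\rangle)\le(1+\varepsilon)\kappa_M(\langle T\rangle)\le\kappa_{M_1}(\langle T\rangle).$$
Moreover, $\gamma|\langle T\rangle|\le\varepsilon J(\langle T\rangle)/3$. Lemma 1(ii) therefore yields
$$e^{b_T}\le\big(N^{3+C_0}M_1\big)^{|T|}\operatorname{vol}(T).\tag{A.2}$$

From now on, $y$ has density $\prod_j\bar f_j$ and is independent of the template. Let $F(c,y)$ equal $\exp(\sum_j\iota_j)$ on typical pairs and zero elsewhere. The likelihood ratio of the hard atlas on $Q$ is
$$R=\mathbb E_\beta\exp\Big(\sum_j\iota_j\Big)=R_1+R_2,\qquad R_1=\mathbb E_\beta F(c(\beta),y).$$
Given $y$ and the directions, the mean of $R$ over the tables is 1. A change of measure shows that $\mathbb ER_2$ is the probability of an atypical pair computed above. Hence
$$\mathbb E|R-1|\le\big(\mathbb E\operatorname{Var}_{\rm tables}R_1\big)^{1/2}+6\omega.\tag{A.3}$$

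**Step 4: The variance.** Fix $y$ and the directions. For $\beta,\tilde\beta\in Q$, let $O$ be the set of voxels that read the same table entry under both deformations. If $O$ is empty, then $F(c(\beta),y)$ and $F(c(\tilde\beta),y)$ are independent.

Otherwise, apply Lemma 1(i) to each set $\{j\in O:a_j=a\}$, and call $T_a$ the resulting basic set. If the set is empty, put $T_a=\langle T_a\rangle=\emptyset$ and $b_\emptyset=0$. The disjoint union $O'=\bigcup_a\langle T_a\rangle_a$ contains $O$.

Both label vectors have law $\bigotimes_jP_j$. They agree on $O$ and are independent given their values there. By Jensen's inequality,
$$\operatorname{Cov}\big(F(c(\beta),y),F(c(\tilde\beta),y)\big)\le\mathbb E\big[\mathbb E(F\mid c_O)^2\big]\le\mathbb E\big[\mathbb E(F\mid c_{O'})^2\big].$$
Typicality bounds the product of the factors $e^{\iota_j}$ over $O'$ by $\exp(\sum_ab_{T_a})$. Each remaining factor has mean 1. So $\mathbb E(F\mid c_{O'})\le\exp(\sum_ab_{T_a})$. Since $\mathbb EF\le1$, the covariance is also at most $\exp(\sum_ab_{T_a})$.

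Now let $\beta$ and $\tilde\beta$ be independent and uniform on $Q$. The event $T_a=T$ implies
$$|r_t\cdot(\beta^a-\tilde\beta^a)|\le\delta\qquad\text{for all }t\in T.\tag{A.4}$$
By the Cauchy–Binet formula, the matrix with rows $(r_t)_{t\in T}$ has a maximal minor of absolute value at least $N^{-|T|}\operatorname{vol}(T)$. Condition on $\beta$ and on the coordinates of $\tilde\beta^a$ outside this minor. This shows that (A.4) has probability at most $(2N\delta/\eta_3)^{|T|}/\operatorname{vol}(T)$.

The events (A.4) for the three values of $a$ are independent. Summing over the triples $(T_1,T_2,T_3)$ that are not all empty gives $\operatorname{Var}_{\rm tables}R_1\le(1+\Sigma)^3-1$, where by (A.2)
$$\Sigma=\sum_{T\text{ basic}}\frac{e^{b_T}(2N\delta/\eta_3)^{|T|}}{\operatorname{vol}(T)}\le\sum_{d\ge1}\big(2N^{5+C_0+C_3-C_4}\big)^d\le\omega^2 .$$

**Step 5: Conclusion.** By (A.3), the expected total variation conditionally on a good cube is $O(\omega)$. Averaging over the cubes, we find a realization of the template with $\mathrm{TV}(q,q')\le\pi_1(M)+O(\omega)$. Coupling each subject separately gives
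$$\mathrm{TV}(q^n,q'^n)\le1-(1-\mathrm{TV}(q,q'))^n\le\pi_n(M)+O(n\omega).$$
Since $n\omega\le N^{-A-1}$, this proves (a). ∎

### A.3. Proof of assertion (b)

It suffices to find an event $\mathcal A$ such that
$$q'(\mathcal A)\ge1-3\omega,\qquad q(\mathcal A)\le1-\pi_1(M)+2\omega.\tag{A.5}$$
The event that all $n$ images lie in $\mathcal A$ then gives $\mathrm{TV}(q^n,q'^n)\ge\pi_n(M)-5n\omega$.

Distinct normal densities are linearly independent [15]. By inverting their Gram matrix, we find a linear combination $\psi$ of the $f_k$ such that
$$\int(\log f_k+\psi)f_k=0\qquad\text{for all }k.\tag{A.6}$$
Let $f'_k$ be the class densities of $q'$. By continuity, there is a bounded neighborhood $\mathcal U$ of $(\mu_k,\sigma_k)_k$ on which $\int(\log f_k+\psi)f'_k\ge-\gamma$ for all $k$.

**Step 1: Distant gray levels.** Suppose that no relabeling puts the gray level parameters of $q'$ in $\mathcal U$. Let $\mathcal G$ be the set of laws $\bar f_p$ with $\min_k p_k\ge1/A$. We claim that every mixture of the $f'_k$ is at Kolmogorov distance at least $\xi$ from $\mathcal G$, for a constant $\xi>0$.

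Otherwise, a sequence of such mixtures converges to an element of $\mathcal G$. We may assume that the weights converge. The limit is a probability law without atoms, so a component with positive limiting weight can neither escape to infinity nor concentrate. Along a subsequence, it converges to a normal law. By linear independence, these limits must include all $K$ densities $f_k$. This contradicts the assumption on $\mathcal U$.

Given $\beta$, the gray levels are independent under both atlases. By Hoeffding's inequality at finitely many quantiles, their empirical distribution function is uniformly within $\xi/3$ of its conditional mean, except with probability $\omega$. This mean lies in $\mathcal G$ under $q$, and is a mixture of the $f'_k$ under $q'$. The event that the empirical distribution is at distance more than $\xi/2$ from $\mathcal G$ thus satisfies (A.5).

We assume from now on that the gray level parameters of $q'$ lie in $\mathcal U$.

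**Step 2: Local lists of segmentations.** Let $k'$ be the number of template control points of $q'$, and put $M_0=k'N^{C_5}$. Basic sets and closures are now taken at level $M_0$.

Let $E$ be the set of $\beta$ with $|\beta|\le L$ for which the ball of radius $6L/M_0$ around each $X_j$ lies in the interior of one cell of the hard template. For $C_5$ large, Lemma 2 shows that $E$ has probability at least $1-2\omega$ under $q'$.

For a basic set $T$, let $\mathcal C_T$ be the set of labelings of $\langle T\rangle$ produced by deformations in $E$. Suppose that $\beta,\tilde\beta\in E$ give the same values of $\lfloor M_0r_t\cdot\beta^a\rfloor$ for all $t\in T$ and all $a$. For $j\in\langle T\rangle$, we then have
$$|r_j\cdot(\beta^a-\tilde\beta^a)|\le(|T|+2L)/M_0\le3L/M_0 .$$
The two positions of voxel $j$ are at most $6L/M_0$ apart, so they have the same label. Lemma 1(iii) gives
$$|\mathcal C_T|\le(8L)^{3|T|}V_{M_0}(T)^3.\tag{A.7}$$

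Let $\mathcal A$ be the event that, for every basic $T$, some $c\in\mathcal C_T$ satisfies
$$\sum_{j\in\langle T\rangle}\big(\log f_{c_j}(y_j)+\psi(y_j)\big)\ge-2\tau_T .$$
Under $q'$, given $\beta\in E$, take for $c$ the true labels. Each summand has mean at least $-\gamma$. Lemma 3 gives $q'(\mathcal A)\ge1-3\omega$.

**Step 3: The lists are too short.** We now work under $q$, conditionally on a deformation with $M^*(\beta)>M$. Write $J=J_\beta$ and $\bar f_j=\bar f_{P(X_j)}$. There is a nonempty set $S$ with $J(S)>\kappa_M(S)$. Take a basic set $T\subset S$ with $S\subset\langle T\rangle$, and let $d=|T|$.

By (A.6), the variable $-\log\bar f_j(y_j)-\psi(y_j)$ has mean $J(P(X_j))$. By Lemma 3, the sum of these variables over $\langle T\rangle$ is at least $J(\langle T\rangle)-\tau_T$, except with probability $\omega$. If $\mathcal A$ also occurs, some $c\in\mathcal C_T$ satisfies
$$\prod_{j\in\langle T\rangle}\frac{f_{c_j}(y_j)}{\bar f_j(y_j)}\ge e^{J(\langle T\rangle)-3\tau_T}\ge N^{-3C_0d}\,e^{(1-\varepsilon)J(S)}.$$
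For each fixed $c$, the product has mean 1.

By hypothesis, $M^{1-\varepsilon}\ge N^{C-C_5}M_0$. Together with (A.1), this gives
$$e^{(1-\varepsilon)J(S)}\ge V_M(T)^{3(1-\varepsilon)}\ge V_{M^{1-\varepsilon}}(T)^3\ge N^{3d(C-C_5)}V_{M_0}(T)^3 .$$
Markov's inequality and (A.7) now yield
$$q(\mathcal A\mid\beta)\le\omega+\big(8LN^{C_0+C_5-C}\big)^{3d}\le2\omega$$
for $C$ large. Integrating over $\beta$ proves (A.5). ∎

## B. Proof of Theorem 2

We measure lengths in units of the spacing $1/g$, except for the side of the cube in B.3. Constants may depend on $s$.

### B.1. Proof of assertion (i)

Each voxel is located at $i+u$, where $i$ is a geometric control point and $u$ is one of $v$ offsets in $[-1/2,1/2]^3$. Any set $S$ contains a subset $T$ of at least $|S|/v$ voxels with a common offset $u$. Let $I$ be the corresponding set of control points.

The minor of the kernel matrix with rows $T$ and columns $I$ has entries
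$$c_s\,e^{-|u|^2/2s^2}\;e^{-u\cdot i/s^2}\;e^{-|i-i'|^2/2s^2}\;e^{u\cdot i'/s^2},\qquad i,i'\in I.$$
The two diagonal factors cancel in the determinant. The eigenvalues of $(e^{-|i-i'|^2/2s^2})_{i,i'\in I}$ are bounded below by the minimum of the Fourier series with coefficients $(e^{-|i|^2/2s^2})_{i\in\mathbb Z^3}$. This minimum is positive by Poisson summation.

Hence $\operatorname{vol}(T)\ge\lambda^{|T|}$ for a constant $\lambda\in(0,1]$. With $M=\lambda^{-1}e^{vJ_{\max}/3}$, we obtain
$$\kappa_M(S)\ge|T|\,vJ_{\max}\ge J_\beta(S).\qquad∎$$

### B.2. Proof of assertion (ii)

Since $\kappa_M(\Lambda)\le3k_g\log M$, we have $\log M^*(\beta)\ge v\bar J(\beta)/3$. For the upper bound, note that the hypothesis reads $g^2=o(m^3)$.

A *tree* in dimension 1 is a set of at most $g$ grid points. A tree in dimension $\nu$ is a union of trees of dimension $\nu-1$ lying in at most $g$ distinct slices, a slice being obtained by fixing the first coordinate. It is *full* if it has $g^\nu$ points.

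**Lemma 4.** *Every subset $S$ of a grid with $(mg)^\nu$ points contains a tree $T$ that is full or satisfies $|S|\le\nu m^{\nu-1}|T|$.*

**Proof.** The case $\nu=1$ is clear. For $\nu>1$, apply the induction hypothesis in each of the $mg$ slices, and let $T$ be the union of the $g$ largest trees obtained. The sizes of all the slice trees sum to at most $m|T|$.

If $T$ is not full, then fewer than $g$ slice trees are full, and all of these are kept. Their slices contain at most $m^{\nu-1}|T|$ points of $S$. The other slices contain at most $(\nu-1)m^{\nu-2}\cdot m|T|$ points of $S$. ∎

**Lemma 5.** *If $g^2=o(m^3)$, then every tree $T\subset\Lambda$ satisfies $\operatorname{vol}(T)\ge e^{-o(v)|T|}$, uniformly in $T$.*

**Proof.** Up to the factor $c_s$, the vector $r_j$ is a tensor product of three vectors of the form
$$\phi(u)=\big(e^{-(u-i)^2/2s^2}\big)_{0\le i<g}=e^{-u^2/2s^2}\big(e^{-i^2/2s^2}w^i\big)_{0\le i<g},\qquad w=e^{u/s^2}.$$
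Here $u$ ranges over a grid of mesh $1/m$ in $[-1/2,g-1/2]$.

Take at most $g$ such nodes, and let $u_0$ be one of them. The Lagrange polynomial of $w_0$ has coefficients whose absolute values sum to at most
$$\prod_{w\neq w_0}\frac{1+w}{|w-w_0|}\le\big(Cme^{Cg}\big)^g .$$
There is therefore a vector of norm at most $e^{C(g^2+g\log m)}=e^{o(v)}$ whose inner product is 1 with $\phi(u_0)$ and 0 with $\phi(u)$ at the other nodes.

For $j\in T$, take the tensor product of the three such vectors associated with the three levels of the tree at $j$. Its inner product with $r_j$ is $c_s$. It is orthogonal to $r_{j'}$ for every other $j'\in T$, as one sees from the first coordinate in which the two voxels differ. So each $r_j$ is at distance at least $e^{-o(v)}$ from the span of the others. ∎

Fix $h>0$, and let $\log M=(1+h)v\bar J(\beta)/3$. For $S\subset\Lambda$, take the tree $T$ given by Lemma 4. Since $\bar J(\beta)\ge J_{\min}$, Lemma 5 gives $\kappa_M(S)\ge|T|\,v\bar J(\beta)$ for $v$ large.

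If $T$ is full, this equals $J_\beta(\Lambda)\ge J_\beta(S)$. Otherwise it is at least $|S|\,mJ_{\min}/3$, which exceeds $|S|\log K\ge J_\beta(S)$ for $m$ large. Thus $M^*(\beta)\le M$. ∎

### B.3. Proof of assertion (iii)

Let the cube have side $\ell$ in $D$, and let $M=M^*(\beta)$. By (i), $\log M=O(v)=o(g^2)$.

Fix $h>0$. For $j\in S$, split $r_j$ into a near part and a far part. The near part corresponds to the control points within distance $h$ of the cube, that is, within $hg$ spacings. Their number is
$$G\le(1+o(1))(\ell+2h)^3k_g .$$
The far part has norm at most $c_sg^{3/2}e^{-g^2h^2/2s^2}$, which is eventually at most $1/M$.

For $T\subset S$, expand $\bigwedge_{j\in T}Mr_j$ along this splitting. Terms with more than $G$ near factors vanish, so $V_M(T)\le2^{|T|}M^G$. Also $V_M(T)=0$ if $|T|>k_g$. By the definition of $M^*$,
$$J_\beta(S)\le\kappa_M(S)\le3G\log M+3k_g\log2 .$$
Since $|S|=(1+o(1))\ell^3vk_g$, $J_\beta(S)\ge J_{\min}|S|$ and $v\to\infty$, this gives
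$$\log M\ge(1-o(1))\Big(\frac{\ell}{\ell+2h}\Big)^3\,\frac v3\,\frac{J_\beta(S)}{|S|}.$$
Letting $h\to0$ ends the proof. ∎

## References

1. Xu H, Thirion B, Allassonnière S: Probabilistic atlas and geometric variability estimation to drive tissue segmentation. *Statistics in Medicine* 2014; **33**(20):3576-3599.
2. Ashburner J, Friston KJ: Unified segmentation. *NeuroImage* 2005; **26**(3):839-851.
3. Allassonnière S, Amit Y, Trouvé A: Towards a coherent statistical framework for dense deformable template estimation. *Journal of the Royal Statistical Society B* 2007; **69**(1):3-29.
4. Yeo BTT, Sabuncu MR, Desikan R, Fischl B, Golland P: Effects of registration regularization and atlas sharpness on segmentation accuracy. *Medical Image Analysis* 2008; **12**(5):603-615.
5. Van Leemput K: Encoding probabilistic brain atlases using Bayesian inference. *IEEE TMI* 2009; **28**(6):822-837.
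6. Dvoretzky A, Wald A, Wolfowitz J: Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics* 1951; **22**(1):1-21.
7. Wyner AD: The common information of two dependent random variables. *IEEE Trans. Inf. Theory* 1975; **21**(2):163-179.
8. Han TS, Verdú S: Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 1993; **39**(3):752-772.
9. Hayashi M: General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory* 2006; **52**(4):1562-1575.
10. Cuff P: Distributed channel synthesis. *IEEE Trans. Inf. Theory* 2013; **59**(11):7071-7096.
11. Steinberg Y: Resolvability theory for the multiple-access channel. *IEEE Trans. Inf. Theory* 1998; **44**(2):472-487.
12. Kurri GR, Prabhakaran VM, Sarwate AD: Coordination through shared randomness. arXiv:1908.08407.
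13. Montúfar G, Ren Y, Zhang L: Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums. arXiv:2104.08135, Theorem 3.6.
14. Goreinov SA, Tyrtyshnikov EE: The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics* 2001; **280**:47-51.
15. Teicher H: Identifiability of finite mixtures. *Annals of Mathematical Statistics* 1963; **34**(4):1265-1269.
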